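\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\qed}{\hfill$\Box$\vskip 5pt}
\newcommand{\proof}{\noindent{\it Proof.}\hspace{2mm}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\COP}{\mathbb{COP}_{m,n}}

\begin{document}
\title{\bf\Large Copositive Tensors and a Nearly Logarithmic Improvement of de Caen's Bound for Hypergraphs of Large Uniformity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Huang and Qi bounded the coclique number of a uniform hypergraph from above by a copositive tensor program. For graphs, the converse inequality contains Tur\'an's theorem. For hypergraphs, it leads to Tur\'an's problem, where the classical general bound is that of de Caen from 1983. We improve this bound by a nearly logarithmic factor. Let an $m$-uniform hypergraph have $n$ vertices and coclique number at most $s$, and suppose that $Q=\min\{m,\,s/m,\,m(n-s)/s\}$ exceeds an absolute constant. We prove that it has at least
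$$
c\,\frac{\ln Q}{(\ln\ln Q)^6}\binom{n}{m}\Big/\binom{s}{m-1}
$$
edges, where $c>0$ is absolute. No condition on girth or codegrees is needed. The main tool is a bound on the transversal number of a Poisson sample of a nearly uniform hypergraph with large edges, which is optimal apart from the iterated logarithm and constants. As an application, for large $m$ we obtain a converse of the copositive bound in which the adjacency tensor has weight only $(\ln m)^{-1+o(1)}$ and the identity tensor has weight $e^{o(m)}$.

\medskip
\noindent{\bf Keywords:} Copositive tensor; Coclique number; Tur\'an density; Transversal; Fractional matching; Poisson process

\noindent{\bf AMS Subject Classification (2020):} 05C65, 05C35, 05D40, 15A69.
\end{abstract}

\section{Introduction}

Copositive tensors \cite{Qi13} describe the forms that are nonnegative on the nonnegative orthant. They can be detected by simplicial partitions \cite{CHQ17,CHQ18} or by semidefinite relaxations \cite{NYZ18}. One reason for studying them is that they encode hard combinatorial parameters.

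The model case is a graph $G$ with adjacency matrix $A$ and coclique (independence) number $\omega(G)$. By the theorem of Motzkin and Straus \cite{MS65}, in the form given in \cite{dKP02}, $\omega(G)$ is the least $\lambda$ for which $\lambda(A+I)$ minus the all-one matrix is copositive. Evaluating this matrix at the all-one vector gives the density form of Tur\'an's theorem. For an $m$-uniform hypergraph $G$ with adjacency tensor $\mathcal A$, Chen, Huang and Qi \cite[Theorem 5.2]{CHQ18} extended one direction: if $\lambda(\mathcal A+\mathcal I)-\mathcal E$ is copositive, then $\omega(G)^{m-1}\le\lambda$. Here $\mathcal I$ is the identity tensor and $\mathcal E$ is the all-one tensor.

The extremal content lies in the other direction. Let $T(n,s+1,m)$ be the least number of edges in an $m$-uniform hypergraph with $n$ vertices and coclique number at most $s$, and let $t(s+1,m)=\lim_{n\to\infty}T(n,s+1,m)/\binom nm$. Thus $1-t(s+1,m)$ is the Tur\'an density of the complete $m$-uniform hypergraph on $s+1$ vertices. Suppose that, for some positive $\theta$ and $\gamma$ depending only on $m$,
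\begin{equation}\label{e11}
\omega(G)^{m-1}(\theta\mathcal A+\gamma\mathcal I)-\mathcal E\quad\mbox{is copositive for every $m$-uniform $G$.}
\end{equation}
Then the all-one vector gives $t(s+1,m)\ge (m-1)!/(\theta s^{m-1})$, whatever $\gamma$ is. The weight $\theta=1$ used in \cite{CHQ18} corresponds, as $s\to\infty$, exactly to the density given by de Caen's inequality \cite{dC83}
\begin{equation}\label{e12}
T(n,s+1,m)\ge\frac{n-s}{n-m+1}\binom nm\Big/\binom{s}{m-1}.
\end{equation}

For four decades, (\ref{e12}) gave the best general lower bound on $t(s+1,m)$; see \cite{Sid95,Kee11,LP26}. Very recently, its leading constant was improved for every fixed $m\ge3$ as $s\to\infty$ \cite{PI26}. Pikhurko \cite{Pik24} showed that (\ref{e12}) has the right order of magnitude when $s-m$ is bounded. For large $s-m$, the construction of Frankl and R\"odl \cite{FR85}, as analysed in \cite{Sid97,LP26}, exceeds de Caen's density by a factor of at most $(1+o(1))m\ln\binom{s+1}{m}$. Logarithmic gains over the elementary bounds for cocliques and covers are well known for hypergraphs without short cycles \cite{AKPSS82,YZ26} or with small codegrees \cite{ABKV03}. An extremal hypergraph for Tur\'an's problem is not known to have either property.

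The question is therefore how much of such a gain survives with no structural assumption at all.

In this paper we show that large uniformity alone yields a nearly logarithmic gain. Put
$$
\kappa(Q)=\frac{\ln Q}{(\ln\ln Q)^6}.
$$
Our main result, Theorem \ref{t51}, states that there are absolute constants $c,Q_0>0$ such that
\begin{equation}\label{e13}
T(n,s+1,m)\ge c\,\kappa(Q)\binom nm\Big/\binom s{m-1}
\quad\mbox{if}\quad
Q=\min\Big\{m,\frac sm,\frac{m(n-s)}{s}\Big\}\ge Q_0 .
\end{equation}
In particular, for fixed $\varepsilon>0$ and $m\to\infty$, de Caen's density is improved by a factor $(\ln m)^{1-o(1)}$, uniformly in $s\ge m^{1+\varepsilon}$. We deduce that (\ref{e11}) holds with $\theta=(\ln m)^{-1+o(1)}$ and $\gamma=e^{o(m)}$. The constants are poor, and we obtain nothing new for small $m$.

The proof takes a random set of vertices and destroys its edges by deleting unusually few of them. The obstacle to doing so is a large fractional matching. We choose this matching by a strongly concave program, so that it reacts little to small changes of the sample. We then insert many random edges through one vertex. If the matching were large, most of these edges would keep their weights, and the vertex would be overloaded. The argument requires that each insertion add few new points and that the inserted edges overlap little. A martingale estimate supplies a scale at which both requirements hold.

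Several ingredients are borrowed. Sampling followed by deletion goes back to Spencer \cite{Sp72}, and the rounding of fractional transversals is classical \cite{Lov75,Alon90}. Stability through strong convexity is a standard device in learning theory \cite{BE02}. The choice of scale is an energy increment argument. Poisson processes and insertion are also the framework of \cite{PI26}, whose results we do not use.

Section 2 collects definitions and two lemmas on fractional matchings. The scale is chosen in Section 3, and the transversal bound for Poisson samples is proved in Section 4. Section 5 contains the proof of (\ref{e13}), and Section 6 returns to copositive tensors. Section 7 lists some open questions.

We write $[n]=\{1,\dots,n\}$. Bold letters denote vectors and calligraphic capitals denote tensors. Expectation is written $\Ex$, and ${\bf 1}\{\cdot\}$ is the indicator of a condition.

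\section{Preliminaries}

For a real symmetric tensor $\mathcal A$ of order $m$ and dimension $n$, let $\mathcal A{\bf x}^m=\sum a_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m}$. The tensor is \emph{copositive} if $\mathcal A{\bf x}^m\ge0$ for all ${\bf x}\in\mathbb R^n_+$, and $\COP$ is the cone of these tensors. We have $\mathcal I{\bf x}^m=\sum_ix_i^m$ and $\mathcal E{\bf x}^m=(\sum_ix_i)^m$. The \emph{adjacency tensor} of an $m$-uniform hypergraph $G=([n],E)$ has entry $1/(m-1)!$ at every ordering of an edge and $0$ elsewhere, so
$$
\mathcal A{\bf x}^m=m\sum_{e\in E}\prod_{i\in e}x_i .
$$
A \emph{coclique} is a vertex set containing no edge, and $\omega(G)$ is the largest size of a coclique.

Let $H$ be a finite hypergraph with nonempty edges, identified with its edge set. Its \emph{transversal number} $\tau(H)$ is the least size of a vertex set meeting every edge. A \emph{fractional transversal} is a nonnegative weighting of the vertices that gives every edge weight at least $1$. The least total weight is $\tau^*(H)$, which is subadditive under unions of edge sets. A \emph{fractional matching} is a nonnegative vector $(a_f)_{f\in H}$ with $\sum_{f\ni v}a_f\le1$ for every vertex $v$. By linear programming duality, its largest possible total weight is $\tau^*(H)$.

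\begin{lemma}\label{l21}
For every $K\ge1$, we have $\tau(H)\le\tau^*(H)\ln K+|H|/K$.
\end{lemma}
\proof Let $(x_v)$ be an optimal fractional transversal. Select the vertices independently with probabilities $\min\{1,x_v\ln K\}$. Each edge is missed with probability at most $1/K$. Add one vertex from every missed edge and take expectations. \qed

\begin{definition}
The \emph{stable fractional matching} $a(H)$ is the unique fractional matching of $H$ that maximizes $U(a)=\sum_f(2a_f-a_f^2)$. We put $a_f(H)=0$ for $f\notin H$.
\end{definition}

\begin{lemma}\label{l22}
{\bf (i)} $\tau^*(H)\le2\sum_fa_f(H)$.

{\bf (ii)} If $H'$ arises from $H$ by deleting a set $F$ of vertices and all edges meeting $F$, then
$$
\sum_f\big(a_f(H)-a_f(H')\big)^2\le2|F| .
$$
\end{lemma}
\proof Put $a=a(H)$ and let $b$ be any fractional matching of $H$. Its entries lie in $[0,1]$, so $\sum b_f\le U(b)\le U(a)\le2\sum a_f$. This proves (i).

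By optimality, $\nabla U(a)^T(b-a)\le0$, and hence $\|b-a\|_2^2\le U(a)-U(b)$. The edges meeting $F$ have total $a$-weight at most $|F|$. The restriction of $a$ to $H'$ therefore shows that $U(a(H'))\ge U(a)-2|F|$. Taking $b=a(H')$ proves (ii). \qed

We next define the samples. Let $H$ have vertex set $V$, let $\nu=(\nu_u)_{u\in V}$ be nonnegative weights, and put $N=\sum_u\nu_u$. Let $\Pi$ be a Poisson process on $V\times(0,1]$ whose intensity $\lambda$ is the product of $\nu$ and Lebesgue measure. The two coordinates of a point are its \emph{type} and its \emph{age}. A finite set of points is an \emph{$H$-edge} if its types are distinct and form an edge of $H$. Let $H[\Pi]$ be the hypergraph of all $H$-edges contained in $\Pi$, and put
$$
M(H,\nu)=\Ex|H[\Pi]|=\sum_{e\in H}\prod_{u\in e}\nu_u,\qquad
\tau(H,\nu)=\Ex\,\tau(H[\Pi]),\qquad
\tau^*(H,\nu)=\Ex\,\tau^*(H[\Pi]).
$$
We call $H$ \emph{$(q,\varepsilon)$-uniform} if all its edge sizes lie in $[e^{-\varepsilon}q,e^{\varepsilon}q]$. Here $q$ need not be an integer.

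We use the multivariate Mecke equation \cite[Theorem 4.4]{LP18} in the following form. Let $\Pi$ be any Poisson process with finite atomless intensity $\lambda$. Define a measure $\Lambda$ on finite sets by
$$
\int h\,d\Lambda=\sum_{k\ge0}\frac1{k!}\int h(\{x_1,\dots,x_k\})\,d\lambda^k .
$$
Then, for measurable $h\ge0$,
\begin{equation}\label{mecke}
\Ex\sum_{F\subseteq\Pi}h(F,\Pi)=\int\Ex\,h(F,\Pi\cup F)\,\Lambda(dF).
\end{equation}
Repeated application gives the same identity for ordered tuples of pairwise disjoint subsets, with one copy of $\Lambda$ for each subset. Ordered tuples of distinct points are a special case.

\section{A scale at which edges rarely overlap}

In this section and the next, $K=2^R$ with an integer $R\ge13$, and
\begin{equation}\label{par}
y=R^2,\qquad L=K^6,\qquad J=2560\,yK(R+1),\qquad \delta_i=L^{-i}\quad(i\ge0).
\end{equation}
Note that $K\ge32y$. We fix weights $\nu$ and a hypergraph $H$ whose edge sizes lie in $[q/2,2q]$, and write $M=M(H,\nu)$.

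Let $O_i$ be the set of points of $\Pi$ of age greater than $\delta_i$, and let $Y_i=\Pi\setminus O_i$. These are independent Poisson processes, and $\emptyset=O_0\subseteq O_1\subseteq\cdots$. For a finite set $A$ of points with distinct types, let $\bar A$ be its set of types, and put
$$
w_i(A)=\sum_{e\in H,\ e\supseteq\bar A}\ \prod_{u\in e\setminus\bar A}\delta_i\nu_u .
$$
Put $w_i(A)=0$ if a type is repeated. Thus $w_i(A)$ is the expected number of ways to complete $A$ to an $H$-edge by points of $Y_i$. For $i>K$, $l\in[K]$ and $v\in A\subseteq O_i$, define
$$
D_i(v)=\sum_{v\in A'\subseteq O_i}w_i(A'),\qquad
W_{i,l}(A,v)=\sum_{\substack{v\in A'\subseteq O_i\\ |A\cap A'|>L^{i-l}}}w_i(A').
$$
So $D_i(v)$ is the expected degree of $v$ given $O_i$, and $W_{i,l}(A,v)$ is the part of it due to edges that have a large overlap with $A$. Finally, put
$$
\Theta_{i,l}=\Ex\sum_{v\in O_i}{\bf 1}\{D_i(v)\le K\}\sum_{v\in A\subseteq O_i}w_i(A)\,W_{i,l}(A,v).
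$$
The point of the next lemma is that its bound does not grow with the number $J$ of scales.

\begin{lemma}\label{l31}
For every $l\in[K]$, we have $\displaystyle\sum_{i=K+1}^{K+J}\Theta_{i,l}\le16\,lKqM$.
\end{lemma}
\proof For a fixed point $v$, let $d_i=d_i(v)$ be the conditional expectation, given $O_i$, of the number of $H$-edges through $v$ in $\Pi\cup\{v\}$. Then $(d_i)_{i\ge0}$ is a nonnegative martingale, and
\begin{equation}\label{e32}
\int d_0(v)\,\lambda(dv)=\sum_{e\in H}|e|\prod_{u\in e}\nu_u\le2qM .
\end{equation}

Fix $i>K$ and put $P=O_i\setminus O_{i-l}$. The quantity $\Theta_{i,l}$ is the expectation of a sum over triples $(v,A,A')$, whose terms do not depend on the ages of the points of $O_i$. Given the number and the types of these points, their ages are independent and uniform on $(\delta_i,1]$. Each point lies in $P$ with probability at least $(1-1/L)/L^{i-l}$. If $|A\cap A'|>L^{i-l}$, then $(A\cap A')\setminus\{v\}$ thus meets $P$ with probability at least $1-e^{-(1-1/L)}>1/2$. At the cost of a factor $2$, we may therefore replace the condition on $|A\cap A'|$ by the condition that $(A\cap A')\setminus\{v\}$ meets $P$.

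Now apply (\ref{mecke}) to the point $v$. Put $g(S)=\sum_{A\subseteq S}w_i(A\cup\{v\})$, so that $g$ is increasing and $g(O_i)=d_i$. We obtain $\Theta_{i,l}\le2\int\Ex\,\Omega\,\lambda(dv)$, where
$$
\Omega={\bf 1}\{d_i\le K\}\sum_{A\subseteq O_i}w_i(A\cup\{v\})\Big(d_i-g\big(O_i\setminus(A\cap P)\big)\Big).
$$
Write $d=d_{i-l}$, and let $\Ex'$ denote conditional expectation given $O_{i-l}$. Put $\psi(x)=\min\{x,2K\}$, $\Phi(x)=\int_0^x\psi(t)\,dt$ and
$$
\Delta=\Phi(d_i)-\Phi(d)-\psi(d)(d_i-d)=\int_d^{d_i}\big(\psi(t)-\psi(d)\big)\,dt\ge0 .
$$
We claim that $\Ex'\Omega\le2\,\Ex'\Delta$.

Suppose first that $d>2K$. If $d_i>K$, then $\Omega=0$. If $d_i\le K$, then $\Omega\le K^2$ and $\Delta\ge\int_K^{2K}(2K-t)\,dt=K^2/2$. So the claim holds in this case.

Suppose next that $d\le2K$. Since $\psi$ is nondecreasing and is the identity on $[0,K]$,
$$
\Omega\le\sum_{A\subseteq O_i}w_i(A\cup\{v\})\Big(\psi(d_i)-\psi\big(g(O_i\setminus(A\cap P))\big)\Big).
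$$
Write $A=A_1\cup A_2$ with $A_1\subseteq O_{i-l}$ and $A_2\subseteq P$. Applying (\ref{mecke}) to the subset $A_2$ of the Poisson process $P$ gives
$$
\Ex'\sum_{A\subseteq O_i}w_i(A\cup\{v\})\,\psi\big(g(O_i\setminus A_2)\big)
=\Ex'[d_i]\;\Ex'[\psi(d_i)]=d\,\Ex'\psi(d_i).
$$
Consequently,
$$
\Ex'\Omega\le\Ex'\big[(d_i-d)\psi(d_i)\big]=\Ex'\big[(d_i-d)(\psi(d_i)-\psi(d))\big].
$$
The last bracket equals $2\Delta$ if $d_i\le2K$. If $d_i>2K$, it is at most $2\Delta$ by the concavity of $\psi$. This proves the claim.

By the martingale property, $\Ex\Delta=\Ex\Phi(d_i)-\Ex\Phi(d_{i-l})$. Hence
$$
\Theta_{i,l}\le4\int\big(\Ex\Phi(d_i)-\Ex\Phi(d_{i-l})\big)\,\lambda(dv).
$$
On summing over $i$, all but at most $l$ of the positive terms cancel. Since $0\le\Ex\Phi(d_i)\le2Kd_0$, the lemma follows from (\ref{e32}). \qed

\begin{definition}\label{d31}
Let $i>K$ and $A\subseteq O_i$. A point $v\in A$ is \emph{crowded for $A$} if $D_i(v)\le K$ and $W_{i,l}(A,v)>l/(10y)$ for some $l\in[K]$. The set $A$ is \emph{bad} if more than $q/4$ of its points are crowded for it, and \emph{good} otherwise.
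\end{definition}

\begin{corollary}\label{c31}
There is an index $i$ with $K<i\le K+J$ such that
$\displaystyle\Ex\sum_{A\subseteq O_i\ {\rm bad}}w_i(A)\le M/2$.
\end{corollary}
\proof The quantity $W_{i,l}(A,v)$ is nondecreasing in $l$. So if $v$ is crowded for $A$, then $W_{i,l}(A,v)>l/(20y)$ for one of the $R+1$ values $l=1,2,4,\dots,K$. It follows that
$$
\Ex\sum_{A\subseteq O_i\ {\rm bad}}w_i(A)\le\frac4q\cdot20y\sum_{l=1,2,4,\dots,K}\frac{\Theta_{i,l}}{l}.
$$
By Lemma \ref{l31}, the average of the right side over the $J$ indices is at most $1280\,yK(R+1)M/J=M/2$. \qed

\section{Transversals of Poisson samples}

We first cover the edges that extend good sets. The edges that extend bad sets will form a smaller instance of the same problem.

\subsection{Inserting edges through one point}

Fix an index $i$ as in Corollary \ref{c31}. We drop it from the notation, writing $\delta$, $O$, $Y$, $w$, $D$ and $W_l$. A point is \emph{old} if its age exceeds $\delta$, and \emph{young} otherwise. For an $H$-edge $f$, let $A_f$ be its old part and $F_f$ its young part.

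Given $O$, let $\Gamma$ be the family of all $H$-edges $f$ such that $A_f$ is a good subset of $O$ and $1\le|F_f|\le4\delta q$. We do not require $F_f\subseteq Y$. For a finite set $Z$ of young points, let $\Gamma(Z)=\{f\in\Gamma:F_f\subseteq Z\}$, a hypergraph on $O\cup Z$.

\begin{lemma}\label{l41}
$\displaystyle\Ex\,\tau^*(\Gamma(Y))\le\frac{64N}{qy}+\frac{80M}{K}$.
\end{lemma}
\proof We condition on $O$ until the last line of the proof. Let $M_O=\sum_{A\subseteq O}w(A)$ be the conditional expectation of $|H[\Pi]|$. Then $\sum_{v\in O}D(v)\le2qM_O$. Write $a(Z)$ for the stable fractional matching of $\Gamma(Z)$.

For $v\in O$, let $\Gamma_v$ consist of those $f\in\Gamma$ for which $v$ lies in $A_f$ and is not crowded for $A_f$. Put $\ell_v=\Ex\sum_{f\in\Gamma_v}a_f(Y)$. Every $f\in\Gamma$ has $|A_f|\ge q/2-4\delta q\ge3q/8$, so it belongs to at least $q/8$ of the families $\Gamma_v$. By Lemma \ref{l22}(i),
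\begin{equation}\label{e41}
\Ex\,\tau^*(\Gamma(Y))\le\frac{16}q\sum_{v\in O}\ell_v .
\end{equation}
If $D(v)>K$, then $\ell_v\le1\le D(v)/K$. In the next three steps we consider only points $v$ with $D(v)\le K$.

\medskip
\noindent{\bf Step 1 (Insertion).} Let $\pi_v$ be the measure on $\Gamma_v$ obtained from counting measure for $A_f$ and the measure $\Lambda$ of the process $Y$ for $F_f$. Its total mass is at most $D(v)$, and it has no atoms because $F_f\neq\emptyset$. Put $b_f=a_f(Y\cup F_f)$. This is the weight that $f$ receives when it is inserted alone. By (\ref{mecke}),
\begin{equation}\label{e42}
\ell_v=\Ex\int b_f\,\pi_v(df)\le\frac{2D(v)}K+\ell_v',
\qquad\mbox{where}\quad
\ell_v'=\Ex\int b_f\,{\bf 1}\{b_f\ge2/K\}\,\pi_v(df).
\end{equation}

Let $\Xi$ be a Poisson process on $\Gamma_v$ with intensity $y\pi_v$, independent of $Y$. Almost surely, the young parts of its members are disjoint from each other and from $Y$. Call $f\in\Xi$ \emph{separated} if, for every $l\in[K]$, fewer than $l$ other members $g\in\Xi$ satisfy $|A_f\cap A_g|>L^{i-l}$.

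For a fixed $f\in\Gamma_v$, the number of such $g$ is Poisson with mean at most $yW_l(A_f,v)\le l/10$. So $f$ fails to be separated in $\Xi\cup\{f\}$ with probability at most
$$
\sum_{l\ge1}\frac{(l/10)^l}{l!}\le\sum_{l\ge1}\Big(\frac e{10}\Big)^l<\frac12 .
$$
Let $\Xi'$ be the set of separated $f\in\Xi$ with $b_f\ge2/K$. The Mecke equation for $\Xi$ gives
\begin{equation}\label{e43}
\Ex\sum_{f\in\Xi'}b_f\ge\frac y2\,\ell_v' .
\end{equation}

\medskip
\noindent{\bf Step 2 (The constraint at $v$).} For $I\subseteq\Xi'$, put $F_I=\bigcup_{f\in I}F_f$. Call $I$ \emph{deficient} if $|I|\le K+1$ and
$$
a_f(Y\cup F_I)<b_f-\frac{|I|-1}{K^2}\qquad\mbox{for some }f\in I .
$$
By the definition of $b_f$, no singleton is deficient. Let $u_v$ be the number of inclusion-minimal deficient sets. We claim that
\begin{equation}\label{e44}
\sum_{f\in\Xi'}b_f\le2+u_v .
\end{equation}
Remove from $\Xi'$ one member of every minimal deficient set. This lowers the sum by at most $u_v$ and leaves a family with no deficient subset. If $I$ is a subset of this family and $|I|\le K+1$, then
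$$
a_f(Y\cup F_I)\ge b_f-1/K\ge b_f/2\qquad\mbox{for all }f\in I .
$$
All these edges contain $v$, so $\sum_{f\in I}b_f\le2$. Since $b_f\ge2/K$, this forces $|I|\le K$. The remaining family therefore has at most $K$ members, and we may take $I$ to be all of it. This proves (\ref{e44}).

\medskip
\noindent{\bf Step 3 (Counting deficient sets).} Let $I$ be a minimal deficient set. Then $|I|=l+1$ for some $l\in[K]$. Let $f\in I$ witness the deficiency. Since $f$ is separated, one of the other $l$ members, say $g$, satisfies
\begin{equation}\label{ea}
|A_f\cap A_g|\le L^{i-l}=\delta^{-1}L^{-l}.
\end{equation}
Write $I=\{g,f,h_1,\dots,h_{l-1}\}$ and $Z=Y\cup F_I$. As $I\setminus\{g\}$ is not deficient,
\begin{equation}\label{eb}
a_f(Z\setminus F_g)-a_f(Z)>K^{-2}
\qquad\mbox{and}\qquad
a_{h_k}(Z\setminus F_g)\ge1/K\quad(1\le k\le l-1).
\end{equation}

Conditions (\ref{ea}) and (\ref{eb}) involve only $Z$ and the tuple $(g,f,h_1,\dots,h_{l-1})$. Let $X_{v,l}$ count the ordered tuples of $l+1$ edges of $\Gamma_v$ whose young parts are pairwise disjoint subsets of $Y$, and which satisfy both conditions with $Z=Y$. Applying the Mecke equation first to $\Xi$ and then to $Y$, we get
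$$
\Ex u_v\le\sum_{l=1}^Ky^{l+1}\int\mathbb P\big(\mbox{(\ref{ea}) and (\ref{eb}) hold with }Z=Y\cup F_I\big)\,d\pi_v^{\,l+1}
=\sum_{l=1}^Ky^{l+1}\,\Ex X_{v,l}.
$$
In the integral, $I$ denotes the set of entries of the tuple.

We bound $\sum_vX_{v,l}$ for each outcome of $Y$, choosing $g$, $f$, $v$ and the $h_k$ in this order.
\begin{itemize}
\item There are at most $|H[\Pi]|$ choices for $g$.
\item By Lemma \ref{l22}(ii) and (\ref{eb}), there are at most $2|F_g|K^4\le8\delta qK^4$ choices for $f$.
\item The point $v$ lies in $A_f\cap A_g$, so (\ref{ea}) leaves at most $\delta^{-1}L^{-l}$ choices for it.
\item Each $h_k$ contains $v$ and has weight at least $1/K$ in the fractional matching $a(Y\setminus F_g)$. So there are at most $K$ choices for each.
\end{itemize}
The factors $\delta$ and $\delta^{-1}$ cancel. Since $L=K^6$ and $yK/L\le1/2$,
\begin{equation}\label{e47}
\sum_v\Ex u_v\le8qK^4M_O\sum_{l\ge1}y^{l+1}K^{l-1}L^{-l}\le\frac{16y^2qM_O}{K^2}.
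\end{equation}

\medskip
By (\ref{e43}) and (\ref{e44}), $\ell_v'\le(4+2\,\Ex u_v)/y$. We combine this with (\ref{e42}), (\ref{e47}) and the bound for the points with $D(v)>K$. Using $K\ge32y$, we obtain
$$
\sum_{v\in O}\ell_v\le\frac{4qM_O}K+\frac{4|O|}y+\frac{32yqM_O}{K^2}\le\frac{4|O|}y+\frac{5qM_O}K .
$$
Substitute this into (\ref{e41}) and average over $O$, noting that $\Ex|O|\le N$ and $\Ex M_O=M$. \qed

\subsection{Iteration over the remaining edges}

\begin{lemma}\label{l42}
Let $\rho\ge0$ be an integer. Suppose that $H$ is $(q,\varepsilon)$-uniform, where $0\le\varepsilon\le1/2-\rho/K$ and $q\ge8K^3L^{\rho(K+J)}$. Then, for all weights $\nu$,
$$
\tau^*(H,\nu)\le\frac{64\rho N}{qy}+\Big(\frac{162}K+2^{-\rho}\Big)M(H,\nu).
$$
\end{lemma}
\proof We use induction on $\rho$. The case $\rho=0$ holds because $\tau^*$ is at most the number of edges. Let $\rho\ge1$. The edge sizes lie in $[q/2,2q]$, so the preceding results apply, and $\delta q\ge8K^3L^{(\rho-1)(K+J)}$. Put $\varepsilon'=\varepsilon+1/K$. Call a size \emph{regular} if it lies in $[e^{-\varepsilon'}\delta q,e^{\varepsilon'}\delta q]$, which is a subinterval of $[1,4\delta q]$. We split $H[\Pi]$ into three classes.

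The first class consists of the edges $f$ for which $|F_f|$ is not regular. Given the types, $|F_f|$ is binomial with mean $\delta|f|\ge\delta q/2$. A size that is not regular differs from this mean by at least $\delta|f|/(2K)$. By Chebyshev's inequality, this has probability at most $8K^2/(\delta q)\le1/K$. So the class has at most $M/K$ edges in expectation.

The second class consists of the other edges with $A_f$ good. It is contained in $\Gamma(Y)$, and Lemma \ref{l41} applies.

The third class consists of the other edges with $A_f$ bad. Given $O$, let $H'$ be the family of all sets $e\setminus\bar A$ of regular size, where $A\subseteq O$ is a bad set with distinct types and $\bar A\subseteq e\in H$. Every edge of the third class contains an edge of $H'[Y]$, so the fractional transversal number of the class is at most $\tau^*(H'[Y])$. The hypergraph $H'$ is $(\delta q,\varepsilon')$-uniform. After its ages are rescaled, $Y$ is a sample with weights $\delta\nu$, independent of $H'$. By Corollary \ref{c31},
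$$
\Ex M(H',\delta\nu)\le\Ex\sum_{A\ {\rm bad}}w(A)\le M/2 .
$$
We apply the induction hypothesis to each outcome of $H'$, noting that $\delta N/(\delta q)=N/q$. Adding the three contributions gives
$$
\tau^*(H,\nu)\le\frac MK+\Big(\frac{64N}{qy}+\frac{80M}K\Big)+\frac{64(\rho-1)N}{qy}+\Big(\frac{162}K+2^{1-\rho}\Big)\frac M2 ,
$$
which is the stated bound. \qed

\begin{theorem}\label{t41}
There are absolute constants $q_0$ and $C_1$ such that, for every $q\ge q_0$, every $(q,1/4)$-uniform hypergraph $H$ and all weights $\nu$ with sum $N$,
$$
\tau(H,\nu)\le\frac{64N}q+C_1\frac{M(H,\nu)}{\kappa(q)} .
$$
\end{theorem}
\proof By (\ref{par}), $\ln(8K^3L^{R(K+J)})\le C_2KR^5$ for an absolute constant $C_2\ge1$. Let $R$ be the largest integer with $C_22^RR^5\le\ln q$, and let $K=2^R$. For large $q$, we have $13\le R\le\log_2\ln q$ and $K>\ln q/(2C_2(R+1)^5)$. Hence $R/K=O(1/\kappa(q))$.

As $R/K\le1/4$, Lemma \ref{l42} applies with $\rho=R$ and gives
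$$
\tau^*(H,\nu)\le\frac{64N}{qR}+\frac{163M}K .
$$
Since $\ln K\le R$, Lemma \ref{l21} yields $\tau(H,\nu)\le64N/q+164MR/K$. \qed

\begin{Remark}\label{r41}\rm
In Theorem \ref{t41}, $\kappa(q)$ cannot be replaced by a function of larger order than $\ln q$, even if $64$ is replaced by another constant $C$. This follows from the usual first moment calculation for random hypergraphs; compare \cite{Alon90}.

Put $D=C+1$, fix an integer $q\ge2D$, and let $M=2De^{2D}(N/q)\ln(eq)$. Take equal weights on $V$, and let $H$ contain each $q$-set independently with probability $q!M/N^q$. Then $\Ex M(H,\nu)\le M$. As $|V|\to\infty$, the sample becomes a binomial random hypergraph. As $N\to\infty$, it has $(1+o(1))N$ vertices with high probability. There are then at most $\exp((D+o(1))(N/q)\ln(eq))$ sets of $\lfloor DN/q\rfloor$ vertices, and each is a transversal with probability at most $\exp(-(1-o(1))e^{-2D}M)$. Hence $\Ex\,\tau(H,\nu)\ge(D-o(1))N/q$. This exceeds $CN/q$ by a quantity of order $M/\ln q$.
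\end{Remark}

\section{A lower bound for the coclique number of a uniform hypergraph}

We now prove the main result. Only a small part of the random vertex set will be Poisson. The rest has a fixed size, which is what produces the binomial coefficients in (\ref{e13}).

\begin{theorem}\label{t51}
There are absolute constants $c\in(0,1]$ and $Q_0\ge16$ with the following property. Let $G=([n],E)$ be an $m$-uniform hypergraph, let $s\ge\omega(G)$ be an integer, and suppose that
$$
Q_0\le Q\le\min\Big\{m,\ \frac sm,\ \frac{m(n-s)}s\Big\}.
$$
Then
$$
|E|\ge c\,\kappa(Q)\binom nm\Big/\binom s{m-1}.
$$
\end{theorem}
\proof Take $Q_0\ge\max\{q_0,68\}^2$, and put
$$
p=|E|\Big/\binom nm,\quad q=\sqrt Q,\quad z=\frac sm,\quad
b=\big\lfloor s\,e^{(68-q)/m}\big\rfloor,\quad N=\frac{q(b-m)}m .
$$
Then $m<b\le s$ and $0<N\le qz$. Since $q^2\le m$, we have $1+q/m\ge e^{(q-1)/m}$. Also $q+2\le q^2\le z$. Therefore
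\begin{equation}\label{e51}
b+N=b\Big(1+\frac qm\Big)-q\ge s\,e^{67/m}-2-q\ge s+66z .
\end{equation}

Choose a uniformly random $b$-subset $B$ of $[n]$. Give each vertex of $V=[n]\setminus B$ the weight $\nu_u=N/(n-b)$, and let $\Pi$ be the corresponding Poisson sample. An \emph{occurrence} is a pair $(e,F)$, where $e\in E$ and $F\subseteq\Pi$ is a set of points whose types are distinct and form $e\setminus B$. For $0\le h\le m$, the expected number of occurrences with $|F|=h$ is
$$
p\binom b{m-h}\binom{n-b}h\Big(\frac N{n-b}\Big)^h
\le p\binom bm\Big(\frac m{b-m}\Big)^h\frac{N^h}{h!}
=p\binom bm\frac{q^h}{h!}.
$$
As $\binom bm\le\binom sm(b/s)^m\le\binom sm e^{68-q}$, this is at most
\begin{equation}\label{e52}
M_0\,e^{-q}\frac{q^h}{h!},\qquad\mbox{where}\quad M_0=e^{68}\,p\binom sm .
\end{equation}

We delete elements of $B\cup\Pi$ in three ways.

{\bf (i)} For every occurrence with $|F|\notin[e^{-1/4}q,e^{1/4}q]$, delete one element of $(e\cap B)\cup F$. Such a size differs from $q$ by at least $q/5$. By (\ref{e52}) and Chebyshev's inequality for the Poisson distribution, the expected number of these deletions is at most $25M_0/q\le25M_0/\kappa(q)$.

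{\bf (ii)} Let $H$ be the family of the sets $e\setminus B$, $e\in E$, whose size lies in $[e^{-1/4}q,e^{1/4}q]$. Delete a minimum transversal of $H[\Pi]$. By (\ref{e52}), $\Ex M(H,\nu)\le M_0$. Theorem \ref{t41}, applied for each $B$, bounds the expected number of these deletions by $64z+C_1M_0/\kappa(q)$.

{\bf (iii)} Delete one point from every pair of points of $\Pi$ with the same type. Since $n-b\ge n-s\ge Qz$, the expected number of such pairs is $N^2/(2(n-b))\le z$.

No occurrence survives intact. So the remaining vertices of $B$, together with the distinct types of the remaining points, form a coclique of $G$. Taking expectations and using (\ref{e51}), we get
$$
s\ge s+66z-65z-(C_1+25)\frac{M_0}{\kappa(q)} .
$$
Thus $M_0\ge z\kappa(q)/(C_1+25)$. Finally, $\binom sm\le z\binom s{m-1}$ and $\kappa(q)\ge\kappa(Q)/2$, so
$$
p\binom s{m-1}\ge\frac{e^{-68}}{2(C_1+25)}\,\kappa(Q),
$$
as required. \qed

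Letting $n\to\infty$ gives the bound for Tur\'an densities.

\begin{corollary}\label{c51}
If $Q=\min\{m,s/m\}\ge Q_0$, then $t(s+1,m)\ge c\,\kappa(Q)/\binom s{m-1}$. In particular, for $m\ge Q_0$ and $s\ge m^2$,
$$
t(s+1,m)\ge c\,\frac{\ln m}{(\ln\ln m)^6}\binom s{m-1}^{-1}.
$$
\end{corollary}

The theorem can also be expressed through the average degree.

\begin{corollary}\label{c52}
Let $G=([n],E)$ be $m$-uniform with average degree $d=m|E|/n$. If $Q=\min\{m,\frac12\ln d\}\ge Q_0$, then
$$
\omega(G)\ge n\Big(\frac{c\,\kappa(Q)}{d}\Big)^{1/(m-1)} .
$$
\end{corollary}
\proof Write $\omega=\omega(G)$. If $n/\omega<1+Q/m$, then $(n/\omega)^{m-1}\le e^Q\le\sqrt d\le d/\kappa(Q)$, and we are done. Otherwise apply Theorem \ref{t51} to $k$ disjoint copies of $G$, with $s=k\omega$ and $k$ large. Dividing by $k$ and letting $k\to\infty$ gives $|E|\ge c\,\kappa(Q)n^m/(m\omega^{m-1})$, which is the assertion. \qed

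\begin{Remark}\rm
None of the three terms in the minimum of Theorem \ref{t51} can be omitted. For fixed $m$, disjoint complete hypergraphs give $t(s+1,m)=O(s^{1-m})$. For $s=m$, Pikhurko \cite{Pik24} proved that $t(m+1,m)=O(1/m)$. For $n=s+1$, a single edge suffices.
\end{Remark}

\section{A converse of the copositive bound}

We return to (\ref{e11}). Theorem \ref{t51} handles vectors whose mass is spread out, and the identity tensor handles the others.

\begin{theorem}\label{t61}
Let $Q_0\le Q\le m$, and let $G=([n],E)$ be any $m$-uniform hypergraph with adjacency tensor $\mathcal A$. Then
$$
\omega(G)^{m-1}\Big(\frac4{c\,\kappa(Q)}\,\mathcal A+me^{2Q}\,\mathcal I\Big)-\mathcal E\in\COP .
$$
\end{theorem}
\proof Write $\omega=\omega(G)$ and $\beta=1+2Q/m$. Let ${\bf x}\in\mathbb R^n_+$ satisfy $\sum_ix_i=1$, so that $\mathcal E{\bf x}^m=1$. Call $i$ \emph{heavy} if $\beta\omega x_i>1$, and let $h$ be the sum of the heavy coordinates. If $h>1/m$, then
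$$
\omega^{m-1}\,\mathcal I{\bf x}^m\ge h\beta^{1-m}\ge\frac1{me^{2Q}},
$$
which suffices because $\mathcal A{\bf x}^m\ge0$.

Let $h\le1/m$. Take $k$ disjoint copies of $G$. Discard the copies of heavy vertices, and keep each copy of any other vertex $i$ independently with probability $\beta\omega x_i$. The induced hypergraph has coclique number at most $s=k\omega$. Let it have $n_k$ vertices and $e_k$ edges. By the strong law of large numbers, almost surely
$$
\lim_{k\to\infty}\frac{n_k}k=\beta\omega(1-h),\qquad
\lim_{k\to\infty}\frac{e_k}k\le\frac{(\beta\omega)^m}m\,\mathcal A{\bf x}^m .
$$
In particular, $m(n_k-s)/s$ tends to $m(\beta(1-h)-1)\ge2Q-3>Q$. So Theorem \ref{t51} applies for all large $k$. Dividing its conclusion by $k$ and passing to the limit gives
$$
\frac{(\beta\omega)^m}m\,\mathcal A{\bf x}^m\ge c\,\kappa(Q)\,\frac{(\beta\omega(1-h))^m}{m\,\omega^{m-1}} .
$$
Since $(1-h)^m\ge(1-1/m)^m\ge1/4$, we obtain $\omega^{m-1}\mathcal A{\bf x}^m\ge c\,\kappa(Q)/4$, which again suffices. \qed

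\begin{corollary}\label{c61}
Let $m\ge Q_0^2$, $\theta=4/(c\,\kappa(\sqrt m))$ and $\gamma=me^{2\sqrt m}$. For an $m$-uniform hypergraph $G$ on $[n]$, put
$$
\lambda^*=\min\{\lambda\in\mathbb R~|~\lambda(\theta\mathcal A+\gamma\mathcal I)-\mathcal E\in\COP\}.
$$
Then $\lambda^*\le\omega(G)^{m-1}\le\gamma\lambda^*$.
\end{corollary}
\proof The first inequality is Theorem \ref{t61} with $Q=\sqrt m$. The second is the weighted form of the bound in \cite{CHQ18}: evaluation at the indicator vector of a maximum coclique gives $\lambda^*\gamma\,\omega(G)\ge\omega(G)^m$. \qed

Here $\theta=(\ln m)^{-1+o(1)}$ and $\gamma^{1/(m-1)}=1+O(m^{-1/2})$. So this copositive program determines $\omega(G)$ up to a factor $1+o(1)$ as $m\to\infty$, although the weight of the adjacency tensor tends to zero.

\section{Conclusions}

The converse of the copositive coclique bound of \cite{CHQ18} leads to Tur\'an's problem for complete hypergraphs. We proved that de Caen's bound for this problem can be multiplied by $(\ln Q)^{1-o(1)}$ as $Q=\min\{m,s/m,m(n-s)/s\}$ tends to infinity, and derived the corresponding copositive inequality. This does not determine the order of $t(s+1,m)$. For $s=m^2$, for example, the construction analysed in \cite{Sid97} only bounds $t(s+1,m)\binom s{m-1}$ by $O(m^2\ln m)$. We close with two questions.

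{\bf 1}. Can the factor $(\ln\ln q)^6$ be removed from Theorem \ref{t41}? By Remark \ref{r41}, the result would then be optimal up to constants.

{\bf 2}. For $s\ge m^2$, does $t(s+1,m)\binom s{m-1}$ grow faster than $\ln m$? Remark \ref{r41} shows that this cannot be proved just by improving the function $\kappa$ in Theorem \ref{t41}.

\end{document}
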